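# Multistage Investments With Transaction Costs: Horizon-Free Guarantees for Affine Recourse on a Single Asset

Claude

*Autonomous unpublished manuscript*

***Abstract*— Topcu, Calafiore and El Ghaoui bounded the value of the best affine policy for trading one asset with correlated returns, quadratic risk penalty and proportional costs. We compare the policy given by their second order cone program with all causal policies, measuring losses from the optimum without transaction costs. For Gaussian returns its loss is at most 2.5 times the least possible, whatever the horizon and the correlations. With zero mean, zero initial position and constant unit cost the factor is 1.7, and it cannot be lowered below $3^{1/3}$. For martingale difference innovations the factor is $9/\gamma^2$, where $\gamma$ is their $L^1$–$L^2$ Khintchine constant. If only two moments are known and the return model has order $d$, no causal policy guarantees more than the program does with costs divided by $\sqrt{d+2}$. This divisor is best possible when $d\ge1$ and unit costs may vary in time.**

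## I. Introduction

An investor who trades on a forecast must weigh each adjustment of the position against its cost. For quadratic costs the optimal rule is linear [2]. Proportional costs lead instead to nonlinear rules with no-trade regions [3], [4], and dynamic programming becomes impractical when the forecast has many state variables.

Topcu, Calafiore and El Ghaoui [1] restrict the position to be affine in past innovations. Their main result for the risk-penalized problem [1, Prop. 1] is
$$J_{lb}\le J_{ar}\le J_{ub},\tag{1}$$
where $J_{ar}$ is the best affine value, $J_{lb}$ is the value of a second order cone program (SOCP), and $J_{ub}$ is that of a quadratic program. They also show that the SOCP estimates the worst-case expected cost of a given affine policy within a factor $2/\pi$ [1, Lemma 1]. Neither result limits the advantage of nonlinear policies. Moreover, $J_{ub}$ ignores the costs altogether when the mean returns and the initial position vanish.

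Later work optimizes and tests linear rebalancing rules numerically [5], and computes dual bounds instance by instance [6], [7]. Affine policies are known to be optimal in certain robust problems: scalar systems with box uncertainty [8], quadratic costs with Wasserstein ambiguity [9], and affine rewards with decomposable constraints and ambiguity sets [10]. These results do not cover the present problem, for which we know of no earlier approximation factor against all causal policies that is uniform in the horizon.

We extend (1) to the unrestricted optimum in two settings. For a given martingale difference law, we show that the SOCP policy is within an explicit factor of the least possible loss from transaction costs. For an unknown law with given first two moments, we tighten $J_{ub}$ to a bound that depends on the order of the return model. Both proofs turn an affine dual solution into a bounded one, which is then valid against every policy. The main difficulty is to do so without creating much additional predictable drift.

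Section II states the problem and Section III develops the dual bounds. Sections IV and V contain the two main results, and Section VI examines their sharpness. Section VII concludes. The technical lemmas are proved in the Appendix.

## II. Problem setup

The returns over $n$ periods are $y=\hat y+Yx$, where $Y$ is lower triangular and $x\sim(0,I)$, that is, $x$ has zero mean and identity covariance. We assume $\hat y_t>-1$ and $\sigma_t^2\doteq\mathbf{var}(y_t)>0$. A sequence is *causal* if its $t$-th term is a measurable function of $x_1,\dots,x_{t-1}$. A policy is a causal sequence of positions $u_1,\dots,u_n$, with $u_0$ given and $u_{n+1}=0$. Its trades are
$$\Delta_t\doteq u_t-g_tu_{t-1},\qquad t=1,\dots,n+1,$$
where $g_t=1+\hat y_t$ and $g_{n+1}=g_n$. Profit, risk and cost are
$$\mathcal P=\sum_{t=1}^n y_tu_t,\qquad \mathcal R=\sum_{t=1}^n\sigma_t^2u_t^2,\qquad \mathcal C=\sum_{t=1}^{n+1}c_t|\Delta_t|.$$
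This is problem $P_1$ of [1], except that the unit costs $c_t\ge0$ may vary in time.

For a given law, $J_{cl}$ and $J_{ar}$ denote the suprema of $\mathbf E\{\mathcal P-\mathcal R-\mathcal C\}$ over all policies and over affine policies. When only the moments are known, the best guarantee is
$$J_{wc}\doteq\sup_{u}\ \inf_{x\sim(0,I)}\mathbf E\{\mathcal P-\mathcal R-\mathcal C\}.$$
Policies that are not square integrable have value $-\infty$ and can be ignored.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $\|\cdot\|_2$ for the Euclidean norm. Let $\mathcal A_t$ be the space of affine functions of $x_1,\dots,x_{t-1}$, and let $\Pi$ be the orthogonal projection onto $\mathcal A_{n+1}$. The linear forecast of $y_t$ is $m_t\doteq y_t-Y_{tt}x_t\in\mathcal A_t$. For a seminorm $N$ on affine functions, consider
$$\max_{u_t\in\mathcal A_t}\ \sum_{t=1}^n\big(\langle m_t,u_t\rangle-\sigma_t^2\|u_t\|^2\big)-\sum_{t=1}^{n+1}c_tN(\Delta_t).\tag{2}$$
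The choice $N(b+a^Tx)=(b^2+\|a\|_2^2)^{1/2}$ gives $J_{lb}$, and $N(b+a^Tx)=|b|$ gives $J_{ub}$. We call the maximizer for $J_{lb}$ the *SOCP policy*. Since $\mathbf E|\Delta_t|\le\|\Delta_t\|$, its value is at least $J_{lb}$ under every law.

## III. Dual bounds on the transaction penalty

Let $\mathbf E_t$ denote expectation given $x_1,\dots,x_{t-1}$. In this section and the next, the innovations are *martingale differences*: $\mathbf E_tx_t=0$. The optimum without transaction costs is then
$$J_0\doteq\sum_{t=1}^n\frac{\|m_t\|^2}{4\sigma_t^2}.$$
The *loss* of a policy is $J_0$ minus its value.

### A. Bounded and affine multipliers

For a square integrable causal sequence $s_1,\dots,s_{n+1}$, put
$$r_t(s)\doteq s_t-g_{t+1}\mathbf E_ts_{t+1},\qquad D(s)\doteq g_1u_0s_1+\sum_{t=1}^n\frac{\|m_t-r_t(s)\|^2}{4\sigma_t^2}.$$
For affine $s$, taking $\mathbf E_ts_{t+1}$ just deletes the $x_t$ term, so $D(s)$ does not depend on the law. The next lemma is standard duality, in the spirit of shadow prices [11] and dual decision rules [7].

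*Lemma 1:* If $|s_t|\le c_t$ almost surely for all $t$, then $J_{cl}\le D(s)$. The value of (2) is the minimum of $D(w)$ over $w_t\in\mathcal A_t$ satisfying
$$\langle w_t,f\rangle\le c_tN(f)\quad\text{for all }f\in\mathcal A_t.\tag{3}$$
$\triangleleft$

*Proof.* Summation by parts gives
$$\mathbf E\Big\{\mathcal P-\mathcal R-\sum_t s_t\Delta_t\Big\}=g_1u_0s_1+\sum_{t=1}^n\big(\langle m_t-r_t(s),u_t\rangle-\sigma_t^2\|u_t\|^2\big).$$
The maximum over $u$ is $D(s)$, and the maximizer is affine if $s$ is. The first claim follows from $\mathcal C\ge\sum_ts_t\Delta_t$. For the second, $c_tN(\Delta_t)$ is the maximum of $\langle w_t,\Delta_t\rangle$ over the compact convex set (3), so the minimax theorem applies. □

For $J_{ub}$, condition (3) says that $w_t$ is a constant in $[-c_t,c_t]$. Hence $J_{cl}\le J_{ub}$. For $J_{lb}$ it says only that $\|w_t\|\le c_t$, so these multipliers cannot be used directly against nonlinear policies.

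### B. From affine to bounded multipliers

Define the Khintchine constant of the law by
$$\gamma\doteq\min\{\mathbf E|f|:\ f\in\mathcal A_{n+1},\ \|f\|=1\}\in(0,1].$$
We distinguish three cases.

| Case | Assumptions | $\theta$ |
|---|---|---|
| (a) | martingale difference innovations | $\gamma^2/9$ |
| (b) | Gaussian innovations | $2/5$ |
| (c) | Gaussian innovations, $\hat y=0$, $u_0=0$, constant $c_t$ | $10/17$ |

*Lemma 2:* In each case there are an affine causal sequence $w$ with $D(w)=J_{lb}$ and a causal sequence $s$ such that, for all $t$,
$$|s_t|\le c_t,\qquad \Pi s_t=\theta w_t,\qquad \|r_t(s)\|^2\le\theta\|r_t(w)\|^2.\tag{4}$$
$\triangleleft$

For a single date, finding a bounded function with a prescribed linear part is the classical dual form of Khintchine's inequality; see [12], and [13] for the use of truncation. The new requirement is the last inequality in (4), which couples consecutive dates.

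## IV. Efficiently computable bounds on $J_{cl}$

*Proposition 1:* In cases (a), (b) and (c),
$$J_{lb}\le J_{ar}\le J_{cl}\le\min\{J_{ub},\ (1-\theta)J_0+\theta J_{lb}\}.\tag{5}$$
In particular, the loss of the SOCP policy is at most $1/\theta$ times the loss of any causal policy. $\triangleleft$

*Proof.* Take $w$ and $s$ from Lemma 2. Since $m_t\in\mathcal A_t$,
$$\langle m_t,r_t(s)\rangle=\langle m_t,s_t-g_{t+1}s_{t+1}\rangle=\theta\langle m_t,r_t(w)\rangle.$$
Expanding the square and using (4), we get
$$\|m_t-r_t(s)\|^2\le(1-\theta)\|m_t\|^2+\theta\|m_t-r_t(w)\|^2.$$
Also $s_1=\theta w_1$, both being constants. Thus $J_{cl}\le D(s)\le(1-\theta)J_0+\theta J_{lb}$, which is equivalent to $J_0-J_{lb}\le(J_0-J_{cl})/\theta$. The other inequalities were noted above. □

*Remark 1:* If $\hat y=0$ and $u_0=0$, then $J_{ub}=J_0$. The new upper bound is then strictly smaller whenever the two bounds in (1) differ.

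*Remark 2:* Bounded fourth moments make case (a) uniform in the horizon. Rio's inequality [14] states that a martingale satisfies
$$\|S_n\|_{L^4}^2\le\|S_0\|_{L^4}^2+3\sum_t\|S_t-S_{t-1}\|_{L^4}^2.$$
If $\mathbf Ex_t^4\le\kappa$ for all $t$, it gives $\|f\|_{L^4}^2\le3\sqrt\kappa\,\|f\|^2$ for affine $f$. Hölder's inequality then yields $\gamma\ge1/(3\sqrt\kappa)$.

*Remark 3:* Uncorrelated innovations do not suffice for (5). Let $y=x$ and $u_0=0$, with independent random signs $x_1,x_2$ and $x_3=x_1x_2$. Then $J_0=J_{lb}=J_{ub}=0$, but $J_{cl}>0$ for any constant unit cost below $1/2$.

## V. Bounds when only two moments are known

The Gaussian law is one of the admissible laws, so Proposition 1 already gives
$$J_{lb}\le J_{wc}\le\tfrac35J_0+\tfrac25J_{lb}.$$
We now derive a comparison that does not involve $J_0$, and so remains informative when costs absorb most of the profit.

The *order* $d$ of the model is the maximum over $t$ of the rank of the block of $Y$ with rows $t,\dots,n$ and columns $1,\dots,t-1$. An autoregression with $p$ lags has $d\le p$, since the past affects the future through $p$ linear state variables. Let $J_{ord}$ be the value of (2) for
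$$N(b+a^Tx)=\max\big\{|b|,\ \|a\|_2/\sqrt{d+1}\big\}.\tag{6}$$
This is again an SOCP.

*Lemma 3:* There are an affine causal sequence $w$ with $D(w)=J_{ord}$ and a finitely supported martingale difference law $x\sim(0,I)$ under which $|w_t|\le c_t$ almost surely for all $t$. $\triangleleft$

*Proposition 2:* For every model of order $d$, every horizon and every cost vector $c$,
$$J_{lb}(c)\le J_{wc}(c)\le J_{ord}(c)\le\min\big\{J_{ub}(c),\ J_{lb}\big(c/\sqrt{d+2}\big)\big\}.\tag{7}$$
$\triangleleft$

*Proof.* The SOCP policy gives the first inequality. Under the law of Lemma 3, Lemma 1 gives $J_{wc}\le J_{cl}\le D(w)=J_{ord}$. The last inequality holds because (6) dominates both $|b|$ and $(b^2+\|a\|_2^2)^{1/2}/\sqrt{d+2}$. □

The proof shows that (7) remains true even if the investor is told the worst-case law before trading.

## VI. Examples

The constructions of this section prove the following statement.

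*Proposition 3:*

1. There are instances of case (a), with $\gamma\to0$, for which (5) forces $\theta\le(1+o(1))\gamma^2$.
2. No $\theta>3^{-1/3}$ makes (5) valid for all instances of case (c).
3. For every $d\ge1$ and $0<K<\sqrt{d+2}$, there is an instance of order at most $d$, with time-varying unit costs, for which $J_{lb}(c)=0<J_{wc}(Kc)$. If $K<\sqrt{d+1}$, the unit cost can be taken constant. $\triangleleft$

### A. A heavy-tailed forecast

Let $n=2$, $y_1=x_1$, $y_2=x_1+x_2$, $u_0=0$ and $c_t=1/2$. Then $J_0=1/8$. The penalty in the SOCP is at least $\|u_2\|\ge\langle x_1,u_2\rangle$, so $J_{lb}=0$. Taking $u_1=0$ and optimizing $u_2$ pointwise gives $J_{cl}\ge\mathbf E(|x_1|-1)_+^2/8$.

For small $\tau>0$, let $x_1$ be symmetric with unit variance, with $|x_1|=\tau$ with probability $1-\tau^6$ and $|x_1|$ equal to a larger constant otherwise. Let $x_2$ be an independent sign. Then (5) requires $\theta\le\tau^2+2\tau^3$. By symmetry,
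$$\mathbf E|b+a^Tx|\ge\max\{|b|,\tau|a_1|,|a_2|\},$$
so $\gamma^2\ge\tau^2/(1+2\tau^2)$. Since $\gamma\le\mathbf E|x_1|\le\tau+\tau^3$, letting $\tau\to0$ proves part 1.

### B. Tracking a random walk

We use the classical balance between the width of a no-trade band and its turnover [4]. In case (c), fix $k\ge1$ and set
$$B_t=\sum_{j<t}x_j,\qquad \sigma^2=\frac1{4n},\qquad m_t=2\sigma^2B_t,\qquad c=4k^3\sigma^2.$$
Since $\|m_t\|<\sigma$, we can choose $Y_{tt}>0$ so that $\sigma_t=\sigma$. The loss of a policy is
$$\sigma^2\Big(\sum_t\|B_t-u_t\|^2+4k^3\sum_t\mathbf E|\Delta_t|\Big).$$

Put $\lambda=1/(2k^2)$, $w_1=0$ and $w_{t+1}=(1-\lambda)w_t+c\sqrt{2\lambda-\lambda^2}\,x_t$. Then $\|w_t\|\le c$, $r_t(w)=\lambda w_t$, and $\langle B_t,r_t(w)\rangle/c\to\sqrt{2\lambda-\lambda^2}$ as $t\to\infty$. From $J_{lb}\le D(w)$,
$$\liminf_{n\to\infty}\frac{J_0-J_{lb}}{n\sigma^2}\ge4k^2\sqrt{1-\lambda/2}-k^2.\tag{8}$$

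Next, define a policy through $e_t=B_t-u_t$. Let $e_1=0$, and let $e_{t+1}$ be the point of $[-h,h]$ nearest to $e_t+x_t$, where $h=3^{1/3}k$. For $t<n$ we have $|\Delta_{t+1}|\le|x_t|$ and
$$V_t\doteq(e_t+x_t)^2-e_{t+1}^2=2h|\Delta_{t+1}|+\Delta_{t+1}^2,$$
$$(e_t+x_t)^4-e_{t+1}^4=2h^2V_t+V_t^2.$$
Let bars denote expectations averaged over $t<n$. Telescoping gives, as $n\to\infty$,
$$\overline V=1+o(1),\qquad 6\,\overline{e^2}+3=2h^2+\overline{V^2}+o(1).$$
Moreover $\overline{|\Delta|}\le\overline V/(2h)$ and $\overline{V^2}\le(\overline V\;\overline{V^3})^{1/2}=O(h^{3/2})$. The final trade has expected size $O(\sqrt n)$. Therefore
$$\limsup_{n\to\infty}\frac{J_0-J_{cl}}{n\sigma^2}\le\frac{h^2}3+\frac{2k^3}h+O(h^{3/2})=3^{2/3}k^2+O(k^{3/2}).$$
Dividing by (8) and letting $k\to\infty$ proves part 2.

### C. Choosing when to trade

*1) A reduction.* Let $u_0=0$, $w_1=0$ and $w_{t+1}\in\mathcal A_t$ for $t\le n$. Choose positive numbers $\bar c_t\ge\|w_t\|$, and for small $\varepsilon>0$ set
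$$y_t=\varepsilon(w_t-w_{t+1})+\varepsilon^2x_t,\qquad c_t=\varepsilon(1+\sqrt\varepsilon)\,\bar c_t.$$
Write $\delta_t=u_t-u_{t-1}$. Since $g_t=1+O(\varepsilon)$, we have $\|\delta_t-\Delta_t\|\le O(\varepsilon)\sum_j\|\Delta_j\|$. Hence, for small $\varepsilon$, every affine policy satisfies
$$\mathbf E\mathcal P=\varepsilon\sum_t\langle w_t,\delta_t\rangle\le\varepsilon(1+O(\varepsilon))\sum_t\bar c_t\|\Delta_t\|\le\sum_tc_t\|\Delta_t\|.$$
Thus $J_{lb}(c)=0$. At costs $Kc$, a fixed policy of linear growth has objective $\varepsilon\Gamma+O(\varepsilon^{3/2})(1+\|x\|_2^2)$, where
$$\Gamma\doteq\sum_t\big(w_t\delta_t-K\bar c_t|\delta_t|\big).$$
It suffices to find such a policy with $\inf_{x\sim(0,I)}\mathbf E\Gamma>0$. Note that $\Gamma$ is superadditive in the policy.

*2) The instance.* Fix a small $\eta>0$ and let $\xi=(1,x_2,\dots,x_{d+1})^T$. Choose a finite set $\mathcal V$ of unit vectors such that
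$$S\doteq\max_{v\in\mathcal V}v^T\xi\ge(1-\eta)\|\xi\|_2\quad\text{for all }x.$$
Choose a finite set $\Lambda\subset[0,\infty)$ containing $1/\eta$ such that
$$\max_{\lambda\in\Lambda}\big(\lambda z-K\sqrt{1+\lambda^2}\big)\ge-\sqrt{(K^2-z^2)_+}-\eta\quad\text{for all }z\ge0.\tag{9}$$
On $[0,K]$ this is possible by compactness, since the supremum over all $\lambda\ge0$ equals $-\sqrt{K^2-z^2}$. Monotonicity extends it to $z>K$.

Set $w_1=w_2=0$ and $w_t=x_1$ for $3\le t\le d+2$. On the remaining dates, list the consecutive pairs
$$x_1+\lambda v^T\xi,\quad x_1-\lambda v^T\xi,\qquad(\lambda,v)\in\Lambda\times\mathcal V.$$
Let $\bar c_1=\bar c_2=\eta$, and $\bar c_t=\|w_t\|$ otherwise. The innovation $x_1$ enters only the forecast $m_2$, and the other forecasts involve only $x_2,\dots,x_{d+1}$. The order is therefore at most $d$.

*3) The policy.* We add two round trips. The first trades $-x_1$ at date 2. It is closed at a date with $w_t=x_1+\mathrm{sign}(x_1)\lambda S$, where $\lambda$ attains the maximum in (9) for $z=S$. Its contribution to $\Gamma$ is at least
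$$x_1^2-|x_1|\sqrt{(K^2-S^2)_+}-(1+K)\eta|x_1|\ \ge\ \tfrac12\big(x_1^2-(K^2-S^2)_+\big)-(1+K)\eta|x_1|.$$
The second is made only if $S>K'\doteq K\sqrt{1+\eta^2}$. It buys $\eta(S+K')/4$ at the first date of a pair $x_1\pm S/\eta$ and sells at the second, contributing $\frac12(S^2-K'^2)_+$. Hence, under every law,
$$\mathbf E\Gamma\ge\tfrac12\big(1+(1-\eta)^2(d+1)-K'^2\big)-(1+K)\eta.$$
This is positive for small $\eta$ if $K^2<d+2$.

For constant costs, take $\bar c_t=1$ and $w_t=0$ for $t\le d+2$, followed by the pairs $\pm v^T\xi$. One round trip of size $S+K$ on a maximizing pair gives $\Gamma=2(S^2-K^2)$. Its mean is uniformly positive for small $\eta$ if $K^2<d+1$. This proves part 3. □

## VII. Conclusions

The SOCP policy of [1] carries guarantees against all causal policies. For Gaussian returns, its worst loss ratio lies between $3^{1/3}\approx1.44$ and $2.5$, and is at most $1.7$ in case (c). For martingale difference laws, the worst ratio has order $\gamma^{-2}$. Under moment ambiguity and order $d\ge1$, the best divisor in (7) is $\sqrt{d+2}$ for time-varying costs, and lies between $\sqrt{d+1}$ and $\sqrt{d+2}$ for constant costs.

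We have not determined the exact Gaussian ratio. Several assets, and the downside risk problem $P_2$ of [1], are not treated here.

## Appendix

**Proof of Lemma 2, cases (a) and (b).** By Lemma 1 there is an affine causal $w$ with $\|w_t\|\le c_t$ and $D(w)=J_{lb}$. Define positive constants by
$$\text{(a)}\quad M=\sqrt3,\ \ \epsilon^2=\theta(1-\theta)/3;\qquad\quad\text{(b)}\quad M=1.7,\ \ \epsilon^2=0.075,$$
and let $\nu^2=\theta^2+\epsilon^2$. In both cases
$$\theta^2+\epsilon^2\Big(1+\frac4{M^2-1}\Big)\le\theta.\tag{10}$$
Call a function $s$ of $x_1,\dots,x_{t-1}$ a *lift* of $f\in\mathcal A_t$ if
$$|s|\le\|f\|,\qquad\Pi s=\theta f,\qquad\|s-\theta f\|\le\epsilon\|f\|.$$
Given the second condition, the third is equivalent to $\|s\|\le\nu\|f\|$. We construct lifts of $w_1,w_2,\dots$ in turn.

*Step 1: one function.* For each $z\in\mathcal A_t$ there is a function $\phi$ of $x_1,\dots,x_{t-1}$ with
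$$|\phi|\le\|z\|/M,\qquad\Pi\phi=\theta z,\qquad\|\phi-\theta z\|\le\epsilon\|z\|/M.\tag{11}$$
We may assume $\|z\|=1$. Any such $\phi$ is orthogonal to $x_j$ for $j\ge t$, so its projection need only be checked against $\mathcal A_t$.

In case (a), the functional $f\mapsto\theta\langle z,f\rangle$ on $\mathcal A_t$ has norm at most $\theta/\gamma$ with respect to $L^1$. By the Hahn–Banach theorem it is represented by a function $\phi$ of $x_1,\dots,x_{t-1}$ with $|\phi|\le\theta/\gamma=\gamma/9<1/M$. Then $\|\phi-\theta z\|^2\le\theta/9-\theta^2\le\epsilon^2/M^2$.

In case (b), let $G$ be standard normal and let $H$ be the Huber function, equal to $v^2/2$ for $|v|\le1$ and to $|v|-1/2$ otherwise. We first show that
$$\mathbf EH(f)\ge\psi(\|f\|)\quad\text{for affine }f,\qquad\text{where }\psi(\lambda)\doteq\mathbf EH(\lambda G).\tag{12}$$
Let $f$ have mean $\beta$ and variance $\alpha^2$, and note that $v\mapsto H(\sqrt v)$ is concave. If $\beta=0$, (12) is an equality. If $\alpha=0$, it is Jensen's inequality.

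Otherwise, the ratio of the densities of $f^2$ and $\|f\|^2G^2$ is proportional to $e^{-kv}\cosh(\beta\sqrt v/\alpha^2)$ for some $k>0$. This is log-concave, because $\tanh(u)/u$ decreases on $(0,\infty)$. Hence the ratio is at least one exactly on a bounded nondegenerate interval. Subtract from $H(\sqrt v)$ the affine function agreeing with it at the endpoints of that interval. The result is nonnegative on the interval and nonpositive outside, as is the difference of the densities. The two densities have equal mass and equal mean, so integrating the product proves (12).

Now put
$$a_0\doteq\psi'(1)=\mathbf{Prob}\{|G|\le1\}=0.6826\ldots,\qquad b_0\doteq\mathbf EH'(G)^2=0.5160\ldots,$$
and maximize $F(f)=a_0\langle z,f\rangle-\mathbf EH(f)$ over $\mathcal A_t$. By (12), $F(f)\le a_0\|f\|-\psi(\|f\|)$. Since $\psi$ is convex and $\psi'(\infty)=\sqrt{2/\pi}>a_0$, a maximizer $f^*$ exists, and $F(f^*)\le a_0-\psi(1)$. Stationarity gives $\Pi H'(f^*)=a_0z$. The identity $vH'(v)-H(v)=H'(v)^2/2$ then gives
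$$\|H'(f^*)\|^2=2F(f^*)\le2\big(a_0-\psi(1)\big)=b_0.$$
Thus $\phi=(\theta/a_0)H'(f^*)$ has $\Pi\phi=\theta z$, $|\phi|\le0.586<1/M$ and $\|\phi\|^2\le0.178$. Finally $\|\phi-\theta z\|^2\le0.018<\epsilon^2/M^2$, which proves (11).

*Step 2: a predictable change.* If $s$ lifts $f\in\mathcal A_t$, then every $f'\in\mathcal A_t$ has a lift $s'$ with
$$\|s-s'\|^2\le\theta\|f-f'\|^2.\tag{13}$$
Write $p=\|f\|$ and $q=\|f'\|$. Let $\mu$ be the largest number in $[0,1]$ such that
$$\ell\doteq\|f'-\mu f\|/M\le q-\mu p.\tag{14}$$
It exists because $\mu=0$ qualifies. Apply Step 1 to $z=f'-\mu f$ and set $s'=\mu s+\phi$. Then
$$|s'|\le\mu p+\ell\le q,\qquad\Pi s'=\theta f',\qquad\|s'-\theta f'\|\le\epsilon(\mu p+\ell)\le\epsilon q,$$
so $s'$ lifts $f'$. Splitting $s-s'=(1-\mu)s-\phi$ into its affine part and the orthogonal remainder gives
$$\|s-s'\|^2\le\theta^2\|f-f'\|^2+\epsilon^2\big((1-\mu)p+\ell\big)^2.$$
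By (10), it remains to show that
$$\big((1-\mu)p+\ell\big)^2\le\Big(1+\frac4{M^2-1}\Big)\|f-f'\|^2.\tag{15}$$
This is clear if $\mu=1$. Otherwise (14) is an equality, so $(1-\mu)p+\ell=p-q+2\ell$. Let $\omega=pq-\langle f,f'\rangle\ge0$. Then $M^2\ell^2=\|f'-\mu f\|^2=\ell^2+2\mu\omega$, and so
$$\|f-f'\|^2=(p-q)^2+2\omega\ge(p-q)^2+(M^2-1)\ell^2.$$
The Cauchy–Schwarz inequality now gives (15).

*Step 3: a new innovation.* If $s$ lifts $f\in\mathcal A_t$, then $f+\alpha x_t\in\mathcal A_{t+1}$ has a lift $s+\eta$ with $\mathbf E_t\eta=0$.

Assume $\alpha\ne0$. Let $q=(\|f\|^2+\alpha^2)^{1/2}$ and $h=q-|s|\in[0,q]$. It suffices to find a function $\eta$ of $x_1,\dots,x_t$ with
$$\mathbf E_t\eta=0,\qquad\langle\eta,x_t\rangle=\theta\alpha,\qquad|\eta|\le h,\qquad\|\eta\|\le\nu|\alpha|.\tag{16}$$
Indeed, these conditions give $\Pi\eta=\theta\alpha x_t$, $|s+\eta|\le q$ and $\|s+\eta\|^2=\|s\|^2+\|\eta\|^2\le\nu^2q^2$.

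In case (a), $0.19\gamma\le\nu\le0.22\gamma$, so $\nu(\gamma-\nu)\ge\theta$. Hence
$$\mathbf E(h|x_t|)\ge\gamma q-\|s\|\ge(\gamma-\nu)q\ge\theta q/\nu.$$
Take
$$\zeta=\mathrm{sign}(x_t)-\mathbf E_t\,\mathrm{sign}(x_t),\qquad\eta=\frac{\theta\alpha h\zeta}{\mathbf E(h|x_t|)}.$$
The first two conditions in (16) follow from $\mathbf E_t\zeta=0$ and $\mathbf E_t(\zeta x_t)=\mathbf E_t|x_t|$. The last two follow from $|\eta|\le\nu|\alpha||\zeta|h/q$, together with $|\zeta|\le2$ and $\|\zeta\|\le1$.

In case (b), $\nu^2=0.235$. Take $\zeta=(\theta/a_0)H'(x_t)$ and $\eta=\alpha\zeta h/\mathbf Eh$. The variable $\zeta$ is centered and independent of the past, with $\mathbf E\zeta x_t=\theta$, $|\zeta|\le0.586$ and $\|\zeta\|^2\le0.178$. This gives the first two conditions. The third holds because
$$\mathbf Eh\ge q-\nu\|f\|\ge\sqrt{1-\nu^2}\,|\alpha|>0.586\,|\alpha|.$$
Finally, $\|s\|\le\nu q$ implies
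$$(\mathbf Eh)^2-(1-\nu^2)\mathbf Eh^2\ge(\mathbf E|s|-\nu^2q)^2\ge0,$$
so $\|\eta\|^2\le0.178\,\alpha^2/0.765\le\nu^2\alpha^2$.

*Step 4: induction.* The constant $s_1=\theta w_1$ lifts $w_1$. Given a lift $s_t$ of $w_t$, Step 2 provides a lift $s'$ of $g_{t+1}\mathbf E_tw_{t+1}$. Then $s'/g_{t+1}$ lifts $\mathbf E_tw_{t+1}$, and Step 3 provides a lift $s_{t+1}$ of $w_{t+1}$ with $g_{t+1}\mathbf E_ts_{t+1}=s'$. Thus $r_t(s)=s_t-s'$, and (13) completes the proof of (4). □

**Proof of Lemma 2, case (c).** Here $g_t=1$, and we may assume that the common unit cost $c$ is positive. Deleting the constant terms of $w$ preserves $\|w_t\|\le c$ and does not increase $D$. We therefore take a centered minimizer $w$.

We use Gaussian signs and tensor powers, as in proofs of Grothendieck's inequality [15]. Let $\rho=\pi\theta^2/2<0.5436$, and let $G$ be standard normal and independent of $x$. For linear $f$ with $\|f\|\le1$, define
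$$\Phi(f)\doteq\mathbf E\Big[\mathrm{sign}\big(\sqrt\rho\,f+\sqrt{1-\rho\|f\|^2}\;G\big)\,\Big|\,x\Big].$$
The argument of the sign is standard normal. Hence $|\Phi(f)|\le1$ and $\Pi\Phi(f)=\sqrt{2\rho/\pi}\,f=\theta f$. Absorbing the unobserved innovations into $G$ shows that $\mathbf E_t\Phi(f)=\Phi(\mathbf E_tf)$. The arcsine formula for the correlation of Gaussian signs gives
$$\langle\Phi(f),\Phi(f')\rangle=\frac2\pi\arcsin\big(\rho\langle f,f'\rangle\big)=\sum_kp_k\langle f,f'\rangle^k,\qquad p_k\ge0.$$
On the unit ball, $\|f^{\otimes k}-f'^{\otimes k}\|\le k\|f-f'\|$. Therefore
$$\|\Phi(f)-\Phi(f')\|^2=\sum_kp_k\|f^{\otimes k}-f'^{\otimes k}\|^2\le\|f-f'\|^2\sum_kk^2p_k=\frac{\theta^2\|f-f'\|^2}{(1-\rho^2)^{3/2}}.$$
Since $(1-\rho^2)^{3/2}>0.591>\theta$, the sequence $s_t=c\,\Phi(w_t/c)$ satisfies (4). □

**Proof of Lemma 3.** For the norm (6) and $w_t=\beta_t+\alpha_t^Tx$, condition (3) reads
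$$|\beta_t|+\sqrt{d+1}\,\|\alpha_t\|_2\le c_t.\tag{17}$$
Among the minimizers of $D$ subject to (17), choose one that minimizes $\sum_t\|\alpha_t\|_2^2$. Let $v^{<t}$ denote the vector $v$ with its coordinates from $t$ onward set to zero, and let $Y_t^T$ be the $t$-th row of $Y$.

*Step 1: the multipliers have low order.* We claim that $S_\tau\doteq\mathrm{span}\{\alpha_t^{<\tau}:t\ge\tau\}$ has dimension at most $d+1$ for every $\tau$.

Let $W$ be the span of $\alpha_\tau$ and the vectors $Y_t^{<\tau}$, $\tau\le t\le n$. Then $\dim W\le d+1$. Let $Q$ project the first $\tau-1$ coordinates orthogonally onto $W$ and leave the others fixed. Replace $\alpha_t$ by $Q\alpha_t$ for all $t\ge\tau$. This preserves causality and (17), and leaves $\alpha_\tau$ unchanged. The linear part of $m_t-r_t(w)$ has coefficient vector
$$Y_t^{<t}-\alpha_t+g_{t+1}\alpha_{t+1}^{<t},$$
which is unchanged for $t<\tau$ and is multiplied by $Q$ for $t\ge\tau$. So $D$ does not increase. The choice of $w$ forces $Q\alpha_t=\alpha_t$ for $t\ge\tau$, that is, $S_\tau\subset W$.

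*Step 2: the law.* Let $e_t$ be the $t$-th coordinate vector. Since $S_{t+1}\subset S_t\oplus\mathbf Re_t$, we can choose subspaces recursively with $T_1=\{0\}$ and
$$S_{t+1}\subset T_{t+1}\subset T_t\oplus\mathbf Re_t,\qquad\dim T_{t+1}=\min\{t,d+1\}.$$
Let $P_t$ be the orthogonal projection onto $T_t$, so that $P_tx$ depends only on $x_1,\dots,x_{t-1}$. We construct martingale differences of unit variance such that
$$\|P_tx\|_2^2=\dim T_t\quad\text{almost surely}.\tag{18}$$
This is a discrete vector analogue of the parabolic martingale, whose modulus is deterministic [16].

Suppose $x_1,\dots,x_{t-1}$ have been constructed. Write $P_{t+1}x=p+x_tq$, with $p=P_{t+1}P_tx$ and $q=P_{t+1}e_t$. If $q=0$, then $T_{t+1}=T_t$, and we let $x_t$ be an independent sign. Otherwise, since $\|p\|_2^2\le\dim T_{t+1}$, the equation $\|p+zq\|_2^2=\dim T_{t+1}$ has roots $z_-\le0\le z_+$. Conditionally on the past, give $x_t$ the law with mean zero supported on these roots. Then (18) holds at $t+1$. As $x_t$ is uncorrelated with the past, taking expectations gives
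$$\dim T_{t+1}=\mathbf{Tr}\,P_{t+1}+(\mathbf Ex_t^2-1)\|q\|_2^2.$$
Hence $\mathbf Ex_t^2=1$, which completes the construction.

Finally $\alpha_t\in S_t\subset T_t$, so $|\alpha_t^Tx|\le\sqrt{d+1}\,\|\alpha_t\|_2$ by (18). Now (17) gives $|w_t|\le c_t$. □
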